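# Sharp worst-case complexity of the self-scaling memoryless BFGS method on strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many conjugate gradient methods are designed to imitate the self-scaling memoryless BFGS matrix. We determine the worst-case complexity of the method defined by this matrix on smooth strongly convex functions with large condition number $\kappa$. The worst case is taken over all dimensions and all step sizes satisfying the Wolfe conditions, with Armijo constant at most $1/2$. With the Oren–Spedicato scaling, a small relative accuracy $\varepsilon$ takes $\Theta(\kappa\ln\frac1\varepsilon)$ iterations. With the Oren–Luenberger scaling, it takes $\Theta(\kappa\frac{\ln\kappa}{\ln\ln\kappa}\ln\frac1\varepsilon)$ iterations. No scaling bounded below by the reciprocal of the Lipschitz constant has a worse order. The first order is also the exact one for the Hager–Zhang and Dai–Kou directions. For the Polak–Ribière–Polyak method with exact line search, we obtain the rate $(1-1/\kappa)^k$, which improves the known complexity from order $\kappa^2$ to the sharp order $\kappa$.

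*Keywords:* unconstrained optimization, conjugate gradient method, self-scaling memoryless BFGS matrix, Wolfe line search, worst-case complexity

*MSC:* 90C53, 90C25, 90C60

## 1. Introduction

We study line search methods for the problem

$$\min f(x),\qquad x\in\mathbb R^n,$$

where $f$ is convex and has an $L$-Lipschitz gradient. If $f$ is also $\mu$-strongly convex, we write $f\in\mathcal F_{\mu,L}$ and $\kappa=L/\mu$. Put $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The iteration is $x_{k+1}=x_k+\alpha_kd_k$, with $d_0=-g_0$. The step size is either exact or satisfies the Wolfe conditions

$$f_{k+1}\le f_k+\rho\, g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma\, g_k^Ts_k,\tag{1}$$

where $0<\rho<\sigma<1$. The strong Wolfe conditions also require $|g_{k+1}^Ts_k|\le-\sigma g_k^Ts_k$.

The self-scaling memoryless BFGS method of Perry [2] and Shanno [3] takes

$$d_{k+1}=-H_{k+1}g_{k+1},\qquad H_{k+1}=\xi_kV_k^TV_k+\frac{s_ks_k^T}{s_k^Ty_k},\qquad V_k=I-\frac{y_ks_k^T}{s_k^Ty_k}.\tag{2}$$

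The two classical choices of the scaling parameter $\xi_k>0$, due to Oren and Spedicato [4] and to Oren and Luenberger [5], are

$$\xi_k^{OS}=\frac{s_k^Ty_k}{\|y_k\|^2},\qquad \xi_k^{OL}=\frac{\|s_k\|^2}{s_k^Ty_k}.$$

With exact line search, every choice of $\xi_k$ gives the iterates of the Hestenes–Stiefel (HS) and Polak–Ribière–Polyak (PRP) methods.

The matrix (2) is the model for much of the conjugate gradient literature. It is closely related to the directions of Hager and Zhang [6], Dai and Kou [7] and Andrei [8, 9]. Yao and Ning [1] choose the parameter of a symmetric Perry matrix by minimizing its Frobenius distance to (2), and they notice that the minimizer does not depend on $\xi_k$. This raises two questions. How fast is the method that is being imitated? Does its speed depend on $\xi_k$?

Global convergence of (2) was studied in [3, 10]. For PRP with exact line search, Polyak's analysis [11] gives a complexity of order $\kappa^3$. Das Gupta, Freund, Sun and Taylor [12] improved it to order $\kappa^2$, by proving the contraction factor $\big((\kappa^2-1)/(\kappa^2+1)\big)^2$. This is the best bound known to us. Under (1), the usual argument based on a uniform angle bound also gives $\kappa^2$ for $\xi^{OS}$. On the negative side, Powell [13] studied the linear convergence of conjugate gradients on quadratics after a nonstandard start. Kuruzov, Dorofeev and Gasnikov [14] proved that the plane-search form of conjugate gradients needs order $\kappa$ iterations.

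Let $\Delta_k=f_k-\min f$, and count the iterations needed to reach $\Delta_k\le\varepsilon\Delta_0$. We prove the following.

1. Under (1), the scaling $\xi^{OS}$ needs $O(\kappa\ln\frac1\varepsilon)$ iterations. So do the directions of [6, 7] and, if $L\ge1$, those of [1, 8, 9]. The same methods have the rate $O(1/k)$ on convex functions with bounded level sets (Theorem 1).
2. Under (1), every choice $\xi_k\ge1/L$ needs $O(\kappa\frac{\ln\kappa}{\ln\ln\kappa}\ln\frac1\varepsilon)$ iterations (Theorem 2).
3. For $\rho\le1/2$, the order $\kappa\ln\frac1\varepsilon$ is attained in dimension three by all of these methods that reduce to HS under exact line search (Theorem 3).
4. The extra factor $\ln\kappa/\ln\ln\kappa$ is attained by $\xi^{OL}$, and by $\xi_k\equiv1$ when $\mu=1$, in high dimension and with suitably chosen strong Wolfe steps (Theorem 4).

So one classical scaling has the worst-case order of steepest descent, and the other is strictly worse.

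The paper is arranged as follows. Section 2 introduces a delayed angle condition and verifies it for the methods above. Section 3 contains the upper bounds, and Section 4 the examples that match them.

## 2. Motivations and a delayed angle condition

### 2.1. Motivations

We suppose throughout that $g_k\ne0$, and we use the following assumption.

**Assumption 1.** The function $f$ is convex, attains its minimum, and has an $L$-Lipschitz gradient on $\mathbb R^n$.

Let $\theta_k$ be the angle between $d_k$ and $-g_k$, and put

$$w_k=-g_k^Ts_k,\qquad a_k=\frac{\|s_k\|^2\|y_k\|^2}{(s_k^Ty_k)^2},\qquad b_k=\frac{L\|s_k\|^2}{s_k^Ty_k}.$$

Assumption 1 gives $\|y_k\|^2\le Ls_k^Ty_k$. Hence $1\le a_k\le b_k$ and $1/L\le\xi_k^{OS}\le\xi_k^{OL}$. On $\mathcal F_{\mu,L}$ we also have $b_k\le\kappa$. The oblique projection $V_k$ satisfies $\|V_k\|\le\sqrt{a_k}$.

The Frobenius-optimal parameter in [1] is $1/(1+a_k)$, so the conjugacy term is damped when $a_k$ is large. Without damping, a large $a_k$ allows $d_{k+1}$ to be almost orthogonal to $g_{k+1}$. However, a large $a_k$ also shows that step $k$ gained much more than its own angle guaranteed. The gain at step $k$ pays for the loss at step $k+1$ whenever

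$$\cos\theta_{k+1}\ge\frac1{\sqrt{\Gamma b_k}}\qquad(k\ge0)\tag{3}$$

holds with a constant $\Gamma\ge1$. We call (3) the *delayed angle condition*.

In the rest of this section we abbreviate $g=g_{k+1}$ and $d=d_{k+1}$, omit the index $k$ elsewhere, and put $\tau=g^Ts/s^Ty$.

### 2.2. The self-scaling memoryless BFGS direction

**Lemma 1.** *The direction (2) satisfies $\cos\theta_{k+1}\ge1/\sqrt{a_k}$ if $\xi_k=\xi_k^{OS}$. It satisfies the same bound for every $\xi_k>0$ if step $k$ is exact.*

*Proof.* The spectrum for $\xi=\xi^{OS}$ is classical [4]. If $a=1$, then $H=\xi I$. Otherwise the restriction of $H$ to $\operatorname{span}\{s,y\}$ has trace $2a\xi$ and determinant $a\xi^2$. Its eigenvalues are therefore $\lambda_\pm=\xi(a\pm\sqrt{a^2-a})$. The remaining eigenvalues of $H$ equal $\xi\in[\lambda_-,\lambda_+]$. The Kantorovich inequality gives

$$\cos\theta_{k+1}\ge\frac{2\sqrt{\lambda_+\lambda_-}}{\lambda_++\lambda_-}=\frac1{\sqrt a}.$$

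After an exact step, $d=-\xi V^Tg$. Hence $-g^Td=\xi\|g\|^2$ and $\|d\|\le\xi\sqrt a\|g\|$. ∎

### 2.3. The corresponding conjugate gradient directions

Consider the three families

$$d=-g+\frac{g^Ty}{s^Ty}s-\lambda\frac{\|y\|^2}{s^Ty}\tau s,\qquad 1\le\lambda\le2,\tag{4}$$

$$d=-g+\frac{g^Ty}{s^Ty}s-\tau y-\omega\tau s,\qquad 0\le\omega\le1+2\frac{\|y\|^2}{s^Ty},\tag{5}$$

$$d=-g+t\frac{g^Ty}{s^Ty}s+t\tau y-\tau s,\qquad 0\le t\le\min\Big\{\frac12,\frac{s^Ty}{\|y\|^2}\Big\}.\tag{6}$$

In (4), $\lambda=2$ gives the Hager–Zhang direction and $\lambda=1$ the Dai–Kou direction. Family (5) contains the directions of [8, 9]. Family (6) is the symmetric Perry family of [1]. The parameters may change at every iteration.

**Lemma 2.** *Under Assumption 1, condition (3) holds for (4) with $\Gamma=9$. If $L\ge1$, it holds for (5) with $\Gamma=16$ and for (6) with $\Gamma=64$.*

*Proof.* For (4), put $X=|\tau|\|y\|/\|g\|$. Then

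$$-g^Td\ge(1-X+\lambda X^2)\|g\|^2,\qquad \|d\|\le\sqrt a\,(1+\lambda X)\|g\|.$$

Moreover $3(1-X+\lambda X^2)\ge1+\lambda X$, because $(3+\lambda)^2<24\lambda$.

For (5), put $X=|\tau|\sqrt{\omega s^Ty}/\|g\|$. Since $\omega\|s\|^2/s^Ty\le3b$, we have

$$-g^Td=(1+X^2)\|g\|^2,\qquad \|d\|\le\sqrt b\,(3+\sqrt3X)\|g\|.$$

The claim follows from $4(1+X^2)\ge3+\sqrt3X$.

For (6), put $X=|\tau|\sqrt{s^Ty}/\|g\|$. Since $t^2\|y\|^2\le s^Ty/2$, we have

$$-g^Td\ge(1-\sqrt2X+X^2)\|g\|^2,\qquad \|d\|\le2\sqrt b\,(1+X)\|g\|.$$

The claim follows from $4(1-\sqrt2X+X^2)\ge1+X$. ∎

The restriction $L\ge1$ appears because (5) and (6) are not scale invariant. One may always replace $L$ by $\max\{L,1\}$.

The usual truncations preserve Lemma 2. When active, they give:

- in [6], a convex combination of $-g$ and (4);
- in [7], with truncation constant $1/2$, the direction $-g+\frac12(g^Ts/\|s\|^2)s$;
- in [1], the direction $-g+t\tau y$ with $t\le1/(1+a)$.

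In the last two cases $\|d+g\|\le\|g\|/2$.

## 3. Convergence analysis

The next lemma strengthens the usual decrease estimate by the factor $b_k$ or $a_k$.

**Lemma 3.** *Let Assumption 1 hold and let $d_k$ be a descent direction. A Wolfe step satisfies*

$$Lw_k\ge(1-\sigma)\,b_k\cos^2\theta_k\,\|g_k\|^2.\tag{7}$$

*An exact step satisfies*

$$f_k-f_{k+1}\ge\frac1{2L}\,a_k\cos^2\theta_k\,\|g_k\|^2.\tag{8}$$

*Proof.* We have $\cos^2\theta_k\|g_k\|^2=w_k^2/\|s_k\|^2$. So (7) is equivalent to $s_k^Ty_k\ge(1-\sigma)w_k$, which is the second condition in (1).

For an exact step, $s_k^Ty_k=w_k$, and the right side of (8) equals $\|y_k\|^2/(2L)$. Now use $g_{k+1}^Ts_k=0$ in the standard inequality $f_k\ge f_{k+1}-g_{k+1}^Ts_k+\|y_k\|^2/(2L)$. ∎

We now multiply these estimates along the run. The use of products of angles goes back to the analyses of the full BFGS method by Powell [15] and by Byrd and Nocedal [16].

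**Theorem 1.** *Let Assumption 1 hold. Consider either of the following:*

- *a method satisfying (3) with Wolfe steps, and put $\nu=\rho(1-\sigma)/\Gamma$;*
- *the method (2) with exact steps, that is, HS or PRP, and put $\nu=1/2$.*

*Then, for every $N\ge1$,*

$$\prod_{k=0}^{N-1}\frac{f_k-f_{k+1}}{\|g_k\|^2}\ge\Big(\frac\nu L\Big)^N.\tag{9}$$

*Consequently:*

*(i) $\min_{k<N}\|g_k\|^2\le L\Delta_0/(\nu N)$.*

*(ii) If every point of $\{f\le f_0\}$ is within distance $R$ of a minimizer, then $\Delta_N\le LR^2/(\nu N)$.*

*(iii) If $f\in\mathcal F_{\mu,L}$, then $\Delta_N\le(1-2\nu/\kappa)^N\Delta_0$.*

*Proof.* Since $\theta_0=0$ and $b_{N-1}\ge1$, condition (3) gives

$$\prod_{k=0}^{N-1}b_k\cos^2\theta_k=b_{N-1}\prod_{k=0}^{N-2}b_k\cos^2\theta_{k+1}\ge\Gamma^{-N}.$$

Together with (7) and $f_k-f_{k+1}\ge\rho w_k$, this proves (9) in the first case. In the second case, use (8) and Lemma 1 in the same way.

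We apply the arithmetic–geometric mean inequality three times. First, $\prod_{k<N}(f_k-f_{k+1})\le(\Delta_0/N)^N$, which gives (i).

For (ii), convexity gives $\Delta_k\le R\|g_k\|$. Hence

$$\frac1{\Delta_N}\ge\sum_{k<N}\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\ge\frac1{R^2}\sum_{k<N}\frac{f_k-f_{k+1}}{\|g_k\|^2}\ge\frac{\nu N}{LR^2}.$$

For (iii), put $r_k=1-\Delta_{k+1}/\Delta_k\in[0,1]$. Since $\|g_k\|^2\ge2\mu\Delta_k$, the geometric mean of the $r_k$ is at least $2\nu/\kappa$. So is their arithmetic mean $\bar r$. Finally, $\Delta_N/\Delta_0=\prod(1-r_k)\le(1-\bar r)^N$. ∎

Convexity cannot be dropped, since PRP may fail to converge on nonconvex functions [17].

For a general scaling, we have a substitute for (3) after every step that makes little progress. Put

$$\pi_k=\cos\theta_k\,\|g_k\|,\qquad \zeta_k=\frac{Lw_k}{(1-\sigma)\|g_k\|^2}.$$

**Lemma 4.** *Let $f\in\mathcal F_{\mu,L}$, and consider (2) with $\xi_k\ge1/L$ and Wolfe steps. If $\zeta_k\le1/4$, then*

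$$\pi_{k+1}^2\ge\max\Big\{\frac{\pi_k^2}{8\zeta_k},\ \frac{\|g_k\|^2}{8\kappa}\Big\}.$$

*Proof.* Since $V_ky_k=0$, the vector $\hat g=V_kg_{k+1}$ equals $g_k+w_ky_k/s_k^Ty_k$. Therefore

$$\|\hat g-g_k\|^2\le\frac{Lw_k^2}{s_k^Ty_k}\le\zeta_k\|g_k\|^2,$$

and so $\|\hat g\|\ge\|g_k\|/2$. Next, $\|H_{k+1}\|\le\xi_ka_k+b_k/L\le2\xi_kb_k$. It follows that

$$\pi_{k+1}^2=\frac{(g_{k+1}^TH_{k+1}g_{k+1})^2}{\|H_{k+1}g_{k+1}\|^2}\ge\frac{g_{k+1}^TH_{k+1}g_{k+1}}{\|H_{k+1}\|}\ge\frac{\|\hat g\|^2}{2b_k}\ge\frac{\|g_k\|^2}{8b_k}.$$

To finish, use $b_k\le\kappa$ and (7), which reads $b_k\pi_k^2\le\zeta_k\|g_k\|^2$. ∎

**Theorem 2.** *Let $f\in\mathcal F_{\mu,L}$, and consider (2) with any $\xi_k\ge1/L$ and any Wolfe steps. Let $\ell$ be the least positive integer with $\ell^\ell\ge8\kappa^2$. Then*

$$\Delta_{k+\ell+1}\le\exp\Big(-\frac{\rho(1-\sigma)}{4\kappa}\Big)\Delta_k\qquad(k\ge0).$$

*In particular, for large $\kappa$ and $\varepsilon\le1/2$, relative accuracy $\varepsilon$ is reached in $O(\kappa\frac{\ln\kappa}{\ln\ln\kappa}\ln\frac1\varepsilon)$ iterations.*

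*Proof.* We claim that $\zeta_k+\dots+\zeta_{k+\ell}\ge1/8$. This is clear if some term exceeds $1/4$. Otherwise Lemma 4 gives

$$2L\Delta_k\ge\pi_{k+\ell+1}^2\ge\frac{2\mu\Delta_k}{8\kappa}\prod_{i=1}^{\ell}\frac1{8\zeta_{k+i}}.$$

Hence $\prod_{i=1}^\ell8\zeta_{k+i}\ge\ell^{-\ell}$, and the claim follows from the arithmetic–geometric mean inequality. It remains to note that

$$\Delta_{i+1}\le\Delta_i-\rho w_i\le\big(1-2\rho(1-\sigma)\zeta_i/\kappa\big)\Delta_i.\qquad∎$$

## 4. Worst-case examples

We prescribe the points, gradients and values of a run, and then interpolate them. For two triples $P=(x_P,g_P,f_P)$ and $Q=(x_Q,g_Q,f_Q)$, put

$$D(P,Q)=f_P-f_Q-g_Q^T(x_P-x_Q).$$

**Lemma 5.** *Let $L\ge3\mu>0$. A finite set of triples is interpolated by some $f\in\mathcal F_{\mu,L}$ if all ordered pairs satisfy*

$$D(P,Q)\ge\mu\|x_P-x_Q\|^2+\frac2L\|g_P-g_Q\|^2.$$

*Proof.* By the theorem of Taylor, Hendrickx and Glineur [18, Theorem 4], such an $f$ exists if and only if all ordered pairs satisfy

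$$D(P,Q)\ge\frac\mu2\|x_P-x_Q\|^2+\frac{\|g_P-g_Q-\mu(x_P-x_Q)\|^2}{2(L-\mu)}.$$

Bound the last term using $\|v-v'\|^2\le2\|v\|^2+2\|v'\|^2$. ∎

**Lemma 6.** *Suppose that a step $s$ with $w=-g^Ts>0$ changes the gradient from $g$ to $g^+=rg+v\ne0$, where $0\le r<1$ and $v\perp s$. Then the next direction $d^+$ of (2) is a positive multiple of*

$$-v+Bs,\qquad B=\frac r\xi+\frac{\|v\|^2}{(1-r)w}-\frac{g^Tv}{w}.\tag{10}$$

*Moreover,*

$$-g^Td^+\ge-(g^+)^Td^+>0.\tag{11}$$

*If $r=0$, then $d^+$ generates the unique descent ray in $\operatorname{span}\{g^+,s\}$ that is orthogonal to $y=g^+-g$.*

*Proof.* We have $s^Ty=(1-r)w$ and $Vg^+=v/(1-r)$. Substitution in (2) gives (10). Since $H$ is positive definite and $Hy=s$, the vector $d^+$ is a descent direction with $y^Td^+=rw\ge0$. This gives the other two statements. ∎

### 4.1. Exact line search

The following example uses a spiral on a quadratic, of the kind studied in [13, 14]. We include it because the run must begin with a steepest descent step and follow (2) throughout.

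**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For every large $\kappa$ and every $N$, there are $f\in\mathcal F_{1,\kappa}$ on $\mathbb R^3$ and a starting point such that HS with exact line search has*

$$\Delta_k\ge c(1-C/\kappa)^k\Delta_0\qquad(k\le N).$$

*The steps satisfy the strong Wolfe conditions when $\rho\le1/2$. The same run is generated by (2) with any scaling, and by (4) and (5).*

*Proof.* Take $t<1$ close to $1$. Put $\kappa_0=(1+t)^2/(1-t)$ and $\cos\omega=\gamma^2=(1+t)/2$. Let $A=\operatorname{diag}(1,1,\kappa_0)$ and $F(x)=\frac12x^TAx$. For $k\in\mathbb Z$, define

$$x_k=t^k\big(\cos k\omega,\ \sin k\omega,\ (-1)^k\gamma/\kappa_0\big),\qquad g_k=Ax_k.$$

Direct substitution gives

$$s_k=-(1-t)g_k+t^2s_{k-1},\qquad g_{k+1}^Ts_k=0,\qquad g_{k+1}^Tg_k=0.$$

So this sequence obeys the HS recursion with exact steps and parameter $t^2$.

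We enter the spiral at $x_0$ in two steps. Let $u=s_{-1}/\|s_{-1}\|$. As $t\to1$, we have $\lambda:=u^TAu\to2$ and $\|Au\|^2/\kappa_0\to1$. Fix a large absolute constant $R$. Let $P$ be the triple of $F$ at $x_0-Ru$, and let $h$ be its gradient. Then $h^Tu=-\lambda R$ and $f_P=F(x_0)+\lambda R^2/2$. The vector $v=u+\lambda Rh/\|h\|^2$ is orthogonal to $h$, and $u^Tv=\|v\|^2\to1$.

Define the starting triple $S$ by

$$x_S=x_P-Rv,\qquad g_S=-\frac{\lambda R}{\|v\|^2}v,\qquad f_S=f_P+\frac{\lambda R^2}2.$$

The step from $S$ to $P$ is an exact steepest descent step. By (10), the next direction is along $u$, and the exact step along it ends at $x_0$. By Lemma 6, the run then follows the spiral. Every step lowers the value by $w/2$. All HS parameters are positive, so the truncations are inactive.

Take as data $S$, $P$, and the triples of $F$ at $0,x_0,\dots,x_N$. Two triples of $F$ satisfy

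$$D\ge\tfrac14\big(\|x-x'\|^2+\|g-g'\|^2/\kappa_0\big).$$

Also $D(S,P)=D(P,S)=\lambda R^2/2$. For every other triple $Q$, both $D(S,Q)$ and $D(Q,S)$ equal $\lambda R^2+O(R)$. All squared distances are $O(R^2)$, and all squared gradient differences are $O(R^2\kappa_0)$.

Thus Lemma 5 applies with $\mu=c'$ and $L=\kappa_0/c'$, for an absolute constant $c'>0$. The interpolant has minimum value $0$, while $f_S=O(1)$ and $F(x_k)\ge t^{2k}/2$. Since $1-t\le4/\kappa_0$, the result follows after dividing the function by $\mu$. ∎

### 4.2. The Oren–Luenberger scaling

The proof of Theorem 2 shows what a slow run must do. It must reach a direction almost orthogonal to the gradient at a bounded cost. It must then recover through many steps that gain almost nothing, and repeat this about $\kappa$ times.

Fix $0<\rho<\sigma<1$ and put $M=1/\sigma$, so that $\rho M<1$. We treat the scalings

$$\xi_k=\max\{\bar\xi,\ \xi_k^{OL}\},\qquad\bar\xi\ge0\ \text{fixed}.\tag{12}$$

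In the notation of Lemma 6, this $\xi$ does not depend on $v$, and $1/\xi\le w/\|s\|^2$.

Let $\eta>0$ be small, and let $m$ be the largest integer with $m^{4m}\le1/\eta$. The symbols $O$, $o$ and $\asymp$ refer to $\eta\to0$, and $\asymp$ is used only for positive quantities. Their constants depend only on $\rho$ and $\sigma$, and not on $\bar\xi$. Put

$$E(P,Q)=\|g_P-g_Q\|^2+\eta^4\|x_P-x_Q\|^2.$$

We call a pair *compatible* if $D(P,Q)$ and $D(Q,P)$ are both at least a positive constant times $E(P,Q)$.

**Lemma 7 (one block).** *Let $p,u,e$ be orthonormal. Suppose that the current gradient is $M^3p$, and that the current direction is along $-p+u/\gamma_1$ with $\gamma_1\asymp\eta^2$. Then there are strong Wolfe steps $S_0,\dots,S_{m+2}$ of the method, through gradients $G_0,\dots,G_{m+3}$ in $\operatorname{span}\{p,u,e\}$, with the following properties.*

*(a) Every gradient satisfies $1\le G_k^Tp=O(1)$, $0\le G_k^Tu=O(\eta)$ and $0\le G_k^Te=O(\eta)$.*

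*(b) For $k\le m$, $S_k=h_k(-p+u/\gamma_{k+1})$, where $h_k>0$, $\sum h_k=2$ and $\gamma_{k+1}\ge\gamma_1$. The last two steps have the form $O(1)+O(1/\eta)e$. Moreover $\sum w_k=O(1)$.*

*(c) All pairs in the block are compatible, and*

$$-G_i^TS_k\ge(1-o(1))w_k\quad(i\le k),\qquad -G_i^TS_k\le\sigma w_k\quad(i>k).\tag{13}$$

*(d) The last gradient is $p+O(\eta)$. The next direction is along a vector $z=-p-\Theta e+O(1)u$ with $\Theta\asymp\eta^{-2}$ and $1\le-G_{m+3}^Tz\le M$.*

*For small $\eta$, the constants in (d) do not depend on those in $\gamma_1\asymp\eta^2$.*

*Proof.* We let every step of the block lower the value by $\frac{1+\sigma}2w_k$. The ratio $r$ of Lemma 6 will always lie in $[0,\sigma]$. Hence the strong Wolfe conditions hold.

*The slow steps.* Put $\Lambda=(\eta/\gamma_1)^{1/m}$, which is at least $m^2$ for small $\eta$. Let $\gamma_0=0$ and $\gamma_k=\gamma_1\Lambda^{k-1}$, so that $\gamma_{m+1}=\eta$. Let $h_k=1/m$ for $k<m$, and $h_m=1$. For $0\le k\le m$, define

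$$G_k=A_k(p+\gamma_ku),\qquad S_k=h_k(-p+u/\gamma_{k+1}),$$

where $A_0=M^3$ and

$$A_{k+1}(1-\gamma_{k+1}/\gamma_{k+2})=A_k(1-\gamma_k/\gamma_{k+2})\qquad(k<m).$$

For $k<m$ we then have $G_{k+1}\perp S_k$ and $G_{k+1}-G_k\perp S_{k+1}$. By Lemma 6, the method generates these directions. Since $1\le A_{k+1}/A_k\le(1-1/\Lambda)^{-1}$, we have

$$A_k=M^3+o(1),\qquad w_k=(M^3+o(1))h_k\qquad(k\le m).$$

Also $\|G_{k+1}-G_k\|=O(1/m)$ for $k<m$.

*Turning to a new coordinate.* After the step $S_m=-p+u/\eta$, prescribe

$$G_{m+1}=\sigma G_m+v,\qquad v=\eta e+\vartheta(p+\eta u)\perp S_m.$$

We choose $\vartheta$ so that $B=\vartheta\eta^2$ in (10). This equation has the form

$$O(1)\vartheta^2-(1+o(1))\vartheta+\Big(\frac\sigma\xi+\frac{\eta^2}{(1-\sigma)w_m}\Big)=0.$$

Its constant term is $\asymp\eta^2$, so it has a root $\vartheta\asymp\eta^2$. For this root, the $u$-component of (10) cancels, and (10) becomes $-\eta e-\vartheta(1+\eta^2)p$. We may therefore take

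$$S_{m+1}=-p-\lambda e,\qquad\lambda\asymp1/\eta.$$

Write $G_{m+1}=Ap+\beta u+\eta e$. Then $M^2\le A=M^2+o(1)$ and $0\le\beta=O(\eta)$.

*Returning the gradient to the axis.* Put $\chi=\eta\lambda\asymp1$, so that $w:=w_{m+1}=A+\chi$. Prescribe $G_{m+2}=Mp$. In Lemma 6 we then have $r=M/w\le\sigma$ and $v=r(\chi p-\beta u-\eta e)$. Formula (10) gives

$$B=-\frac{r\chi(A-M)}{(1-r)w}+o(1),\qquad r\chi+B=\frac{r\chi^2}{(1-r)w}+o(1).$$

Thus $-B\asymp1$ and $r\chi+B\asymp1$. The new direction is along $-(r\chi+B)p+r\beta u+(r\eta-B\lambda)e$. We take

$$S_{m+2}=-p+q,\qquad q=\lambda'e+\beta'u,\qquad\lambda'\asymp1/\eta,\qquad0\le\beta'=O(\eta).$$

*Producing a long direction.* Prescribe

$$G_{m+3}=p+v,\qquad v=\eta\big(p+q/\|q\|^2\big)\perp S_{m+2}.$$

Here $w=M$, $r=\sigma$ and $B=\psi-\eta$, where

$$\psi=\frac\sigma\xi+\frac{\|v\|^2}{(1-\sigma)M}\asymp\eta^2.$$

The new direction is along $-\psi p-(\eta-\psi+\eta/\|q\|^2)q$. After division by $\psi$, it becomes $z=-p-\gamma q$ with $\gamma\asymp1/\eta$. We have $-G_{m+3}^Tz=1+\eta+\eta\gamma\ge1$, and this number is at most $M$ by (11). This proves (a), (b) and (d).

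*The first inequality in (13).* For $k\le m$, we have $-G_i^TS_k\ge(A_i/A_k)w_k$. For $k=m+1$ and $i\le m$, the left side equals $A_i$, while $w_{m+1}\le A_m$ by (11). For $k=m+2$ we have $w_k=M$. The left side is then $M^3+o(1)$ for $i\le m$, and the case $i=m+1$ is (11).

*The second inequality in (13).* For $i=k+1$ it says that $r\le\sigma$. For $k<m$ and $i\le m+1$, the left side is nonpositive. For $k\le m$ and $i\ge m+2$, it is at most $Mh_k\le\sigma w_k$. For $k=m+1$ and $i=m+3$, it is $1+o(1)\le M\le\sigma w_{m+1}$.

*Compatibility.* Let $W$ be the sum of the $w_k$ over the steps between two points of the block. By (13), both values of $D$ for this pair are at least $(\frac{1-\sigma}2-o(1))W$. Every step satisfies $\|G_{k+1}-G_k\|+\eta^2\|S_k\|=O(w_k)$. Hence $E=O(W^2)=O(W)$. ∎

We now link blocks $0,1,\dots,N$, where $N=\lfloor c_1\eta^{-4}\rfloor$ and $0<c_1\le1$. Block $j$ uses the vectors $p_j,u_j,e_j$, where $e_j$ is orthogonal to all vectors of earlier blocks. Block $0$ consists only of the last step of Lemma 7, with $q=e_0/\eta$.

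After block $j$, take the *long step* $Kz_j$, where $K$ is a constant, and lower the value by $\rho MK$. Define

$$u_{j+1}=\frac{z_j}{\|z_j\|},\qquad p_{j+1}=\frac{p_j+z_j/\|z_j\|^2}{\sqrt{1-\|z_j\|^{-2}}}.\tag{14}$$

These two vectors are orthonormal. Prescribe the gradient $M^3p_{j+1}$ at the end of the long step. This step is then exact, and it satisfies (1) by (d).

Its gradient difference $y$ satisfies $y^Tp_{j+1}=M^3-1+o(1)$ and $y^Tu_{j+1}\asymp\eta^2$. By Lemma 6, the hypothesis of Lemma 7 holds for block $j+1$. By the last sentence of Lemma 7, all constants are uniform in $j$.

**Lemma 8.** *If $c_1$ is small enough and $K$ is large enough, then all pairs of points in blocks $0,\dots,N$ are compatible. For $P$ in block $i$ and $Q$ in block $l>i$,*

$$f_P-f_Q=O(l-i),\qquad\|x_P-x_Q\|^2=O\big((l-i)\eta^{-4}\big).\tag{15}$$

*Moreover, $g^Te_j=O(\eta)$ for every gradient $g$ in the blocks and every $j$.*

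*Proof.* Until $K$ is fixed, no constant below depends on it.

*A gradient against later directions.* By (14), $p_{j+1}-p_j=O(\eta^2)e_j+O(\eta^4)$. Since the $e_j$ are orthonormal, $\|p_j-p_i\|=O(\sqrt{c_1})$ for all $i,j$.

Let $g$ belong to block $i\le j$. By (a), $g^Tp_j\ge1-O(\sqrt{c_1})$ and $g^Te_j\ge0$. We also have $g^Tu_j=O(\eta)$. For $j=i$ this is (a), and for $j>i$ it follows from $g^Tz_{j-1}=O(1/\eta)$. Put $\nu_0=(1+\rho M)/2\in(\rho M,1)$. We fix $c_1$ so small that, for small $\eta$,

$$g^Tp_j\ge\frac{1+\nu_0}2,\qquad-g^Tz_j\ge\nu_0\qquad(i\le j).\tag{16}$$

*A gradient against earlier directions.* Fix $j$. For $l>j$, put $X_l=|p_l^Tz_j|$ and $Y_l=|u_l^Tz_j|$. Since $e_l\perp z_j$, formula (14) gives

$$X_{l+1}+\eta^2Y_{l+1}\le(1+O(\eta^4))X_l+O(\eta^4)Y_l.$$

Here $X_{j+1}=0$ and $Y_{j+1}=O(\eta^{-2})$. As $N\le\eta^{-4}$, it follows that $X_l+\eta^2Y_l=O(\eta^2)$ for $l\ge j+2$. By (a), every gradient $g$ in a block $l>j$ therefore satisfies

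$$-O(\eta)\le g^Tz_j\le O(1/\eta).\tag{17}$$

Since $e_j=-z_j/\Theta_j+O(\eta^2)$, this gives $g^Te_j=O(\eta)$ for $l>j$. For $l\le j$, the same bound follows from (a) and the choice of $e_j$.

*Pairs in different blocks.* Let $P$ lie in block $i$ and $Q$ in block $l>i$. By (b), the steps $S_k$ with $k\le m$ of block $j$ have the form $-h_kp_j+c_k'z_{j-1}$, with $0\le c_k'=O(h_k)$. The other two steps have the form $O(1)+O(1/\eta)e_j$.

We use (13) for the steps in the gradient's own block, and (16) and (17) for all other steps. This gives

$$-g_P^T(x_Q-x_P)\ge(l-i)\big(\nu_0K-O(1)\big),$$

$$g_Q^T(x_Q-x_P)\ge-(l-i)\big(O(\eta)K+O(1)\big).$$

On the other hand, $f_P-f_Q=(l-i)(\rho MK+O(1))$. Since $0<\rho M<\nu_0$, we can fix $K$ so that $D(P,Q)$ and $D(Q,P)$ are both at least $l-i$.

The displacement $x_Q-x_P$ is a sum of at most $l-i+2$ orthogonal terms $O(\eta^{-2})e_j$, plus a vector of norm $O(l-i)$. This proves (15). The gradients are bounded, so $E(P,Q)=O(l-i)$, and the pair is compatible. ∎

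**Theorem 4.** *Let $0<\rho<\sigma<1$. There are $c,\varepsilon_0,\kappa_1>0$, depending only on $\rho$ and $\sigma$, with the following property. Let $\kappa\ge\kappa_1$ and $0<\varepsilon\le\varepsilon_0$. Consider (2) with $\xi_k=\xi_k^{OL}$, or with $\xi_k\equiv1$. Then there are $f\in\mathcal F_{1,\kappa}$ in dimension $O(\kappa\ln\frac1\varepsilon)$, a starting point, and strong Wolfe steps such that*

$$\Delta_k>\varepsilon\Delta_0\qquad\text{for all }k\le c\,\kappa\,\frac{\ln\kappa}{\ln\ln\kappa}\,\ln\frac1\varepsilon.$$

*Proof.* We give the chain of blocks a steepest descent start and a steepest descent end. We then repeat it on smaller scales.

*The end.* Let $\phi>0$ be a small constant. In block $N$, replace the last gradient by

$$g_*=\sigma\phi^2\big(p_N+q/\|q\|^2\big)+\phi'e'.$$

Here $e'$ is a new orthogonal unit vector, and $\phi'$ is chosen so that $\|g_*\|=\phi$. Denote this last triple by $*$. In (10) we now have $r=0$ and $B=0$, so the next direction is along $-g_*$.

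The proofs of Lemmas 7 and 8 use this gradient only at the later point of a pair. The second inequality of (13) still holds for small $\phi$, because $-g_*^TS_k\le O(\phi^2)w_k$. Estimate (17) also still holds, because it does not use the lower bound $G^Tp\ge1$. Thus Lemma 8 remains valid.

*The start.* Put $T=K'\eta^{-4}$, where $K'$ is a large constant. Before block $0$, insert two triples $P_0$ and $P_1$, with gradients and outgoing steps

$$g_0=-e_0,\quad s_0=Te_0,\qquad g_1=p_0/\eta,\quad s_1=-p_0/\eta+e_0/\eta^2.$$

Let these steps lower the value by $\rho T$ and by $\frac{1+\sigma}2\eta^{-2}$, respectively. By (10), $s_1$ has the correct direction. The first triple $P_2$ of block $0$ has gradient $g_2=Mp_0=M\eta g_1$. So the next direction is along $s_1$, as block $0$ requires. Both steps are strong Wolfe steps.

Let $Q$ be a point of a block. Then $g_Q^Ts_1=O(1/\eta)$. Also $g_1-g_2$ is a positive multiple of $g_2$, and $g_2^T(x_Q-x_2)\le0$. Hence

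$$D(P_1,Q)\ge D(P_2,Q)+\tfrac{1+\sigma}2\eta^{-2}-O(1/\eta),$$

$$D(Q,P_1)\ge D(Q,P_2)+\tfrac{1-\sigma}2\eta^{-2}.$$

Since $E(P_1,Q)\le2E(P_2,Q)+O(\eta^{-2})$, these pairs are compatible.

For every $Q\ne P_0$, we have $g_Q^Te_0=O(\eta)$, and (15) applies. Therefore

$$D(P_0,Q)\ge(\rho-O(\eta))T,\qquad D(Q,P_0)\ge(1-\rho)T-O(\eta^{-4}).\tag{18}$$

For large $K'$, both bounds are of order $T$, while $E(P_0,Q)=O(T)$. So all pairs from $P_0$ to $*$ are compatible. We call this part of the run a *stage*. It has at least $Nm$ steps.

*Repetition.* At $*$, attach a copy of the stage with displacements and gradients multiplied by $\phi$, and value differences multiplied by $\phi^2$. In the copy, replace $e_0$ by $-g_*/\phi$, and replace all other basis vectors by new orthogonal ones. Formulas (10) and (12) are invariant under this operation, so the copy continues the run. Repeat this any finite number of times.

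By scaling, it suffices to check a point $P\ne*$ of the first stage against a point $Q$ after $*$. Let $U$ be the span of the first stage. All later steps lie in $\mathbb Rg_*\oplus U^\perp$. So the projection of $x_Q-x_*$ onto $U$ has the form $-T'g_*$, and

$$T'=\big(1+O(\phi+1/K')\big)T,\qquad f_*-f_Q=\big(\rho+O(\phi+1/K')\big)\phi^2T.$$

The constants here do not depend on $\phi$ or $K'$. We have

$$D(Q,P)=D(*,P)-(f_*-f_Q)+T'g_P^Tg_*.$$

For $P\ne P_0$, (16) gives $g_P^Tg_*\ge\sigma\nu_0\phi^2$, and $\sigma\nu_0>\rho$. For $P=P_0$, the term $D(*,P_0)$ dominates by (18). Thus $D(Q,P)$ is at least a constant times $T$, once $K'$ is large and $\phi$ is small.

For the opposite order, let $S\ne Q$ be the starting triple of the stage containing the step that ends at $Q$. Then

$$D(P,Q)=D(S,Q)+f_P-f_S+g_Q^T(x_S-x_P).$$

The projection of $g_Q$ onto the span of the earlier stages is $O(\eta)$, so the last term is $O(\eta T)$. If $S=*$, then $D(S,Q)\ge(\rho-O(\eta))\phi^2T$ by (18). Otherwise $f_P-f_S\ge\rho\phi^2T$. So $D(P,Q)$ is also at least a constant times $T$. Since $E(P,Q)=O(T)$, all pairs are compatible, with a constant independent of the number of stages.

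*Conclusion.* Lemma 5 gives an interpolating function with $L=C$ and $\mu=\eta^4/C$, where $C$ depends only on $\rho$ and $\sigma$. Choose $\eta$ so that $L/\mu=\kappa$. Then $N\asymp\kappa$ and $m\asymp\ln\kappa/\ln\ln\kappa$.

Use $J+1$ stages. After $J$ of them, the value has fallen by at most $2T$. The next step alone lowers it by $\rho\phi^{2J}T$. Hence

$$\Delta_k\ge\frac\rho3\,\phi^{2J}\Delta_0\qquad(k\le JNm).$$

We may therefore take $J\asymp\ln\frac1\varepsilon$. Each stage uses $O(N)$ new dimensions.

Finally, $\bar\xi=0$ in (12) gives $\xi_k=\xi_k^{OL}$. Since $\mu$ does not depend on $\bar\xi$, we may also take $\bar\xi=1/\mu$, which gives $\xi_k\equiv1/\mu$. Dividing $f$ by $\mu$ turns these into the two stated scalings on $\mathcal F_{1,\kappa}$. ∎

For $\rho\le1/2$, Theorems 1 and 3 give the exact worst-case order for $\xi^{OS}$. Theorems 2 and 4 give it for $\xi^{OL}$. Theorem 4 concerns the worst admissible steps, and it does not assert that a particular line search routine selects them. Some inexact steps are necessary, since exact line search gives the rate $(1-1/\kappa)^k$ for every scaling.
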